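# How concept drift and distribution drift interact

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the long-run rate of mistakes in predicting noise-free labels of random points. The target concept drifts by at most $\delta\le1/8$ per trial and the distribution by at most $\gamma$, both along paths fixed in advance. For the hardest classes of a given VC-dimension, the two drifts together are known to cost at most a constant times their separate costs. We ask what happens for an arbitrary class of VC-dimension $2\le d<\infty$.

We show that the optimal rate $\eta$ under concept drift alone equals, within a factor $O(\log(1/\delta))$, a capacity defined by codes whose words are slow walks through the class. We give a strategy whose rate under both drifts is $O((\eta+\sqrt{\gamma\eta/\delta})\log^2(1/\delta))$. Combined with the known VC bound, this is the best possible bound in terms of $d$ and $\eta$, up to the logarithms, provided $d(\delta+\gamma)\le1$ and $\eta$ lies between a large constant times $\max\{d\delta,\sqrt{\delta\log(1/\delta)}\}$ and $\sqrt{d\delta}$. In particular, for some classes and drift rates the cost of both drifts exceeds the sum of their separate costs by a factor $\Omega(\sqrt{d/\log d})$.

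## 1 Introduction

This paper is about prediction in an environment that changes in two ways at once. On each trial a point is drawn at random, and the learner predicts its label and is then shown it. The label comes from a target function in a known class $F$. Between trials the target may change on a set of probability $\delta$, and the distribution may move by $\gamma$ in total variation. Let $\epsilon_F(\delta,\gamma)$ be the smallest long-run fraction of mistakes that a strategy can guarantee.

Bartlett and Helmbold [4] bounded this quantity in terms of the VC-dimension $d$ of $F$. Long [11] removed a logarithmic factor from their bound, obtaining
$$\epsilon_F(\delta,\gamma)=O\big(\sqrt{d(\delta+\gamma)}\big).\tag{1}$$
Bartlett and Helmbold also showed that, if $F$ contains $d$ independent thresholds, each kind of drift forces its share of (1) on its own. For such classes the costs of the two drifts simply add. They pointed out, however, that other classes of the same dimension can be tracked under a fixed distribution at the much smaller rate $d\delta$. This leaves two questions. What determines the cost of concept drift for a given class? And do the two costs always add?

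We answer the first question with a quantity $\kappa_F(\delta)$ that we call the *drift capacity*. Regard a slowly moving sequence of concepts as a word of an error-correcting code. The capacity is the largest value that the rate and the relative distance of such a code can both reach. For every class with $2\le d<\infty$ and every $0<\delta\le1/8$, the capacity and $\epsilon_F(\delta,0)$ are within a factor $O(\log(1/\delta))$ of each other. The constant does not depend on the class.

Our main result concerns the second question. Write $\eta=\epsilon_F(\delta,0)$. For the same classes and drift rates we prove
$$\epsilon_F(\delta,\gamma)=O\Big(\big(\eta+\sqrt{\gamma\eta/\delta}\big)\log^2(1/\delta)\Big).\tag{2}$$
The term $\sqrt{\gamma\eta/\delta}$ can be much larger than the cost of either drift alone, and it cannot be removed. Suppose that $d(\delta+\gamma)\le1$ and that $\eta$ is between a large constant times $\max\{d\delta,\sqrt{\delta\log(1/\delta)}\}$ and $\sqrt{d\delta}$. Among classes of dimension at most $d$ that can be tracked at rate $\eta$ under a fixed distribution, the worst rate under both drifts is then
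$$\min\Big\{\eta+\sqrt{\gamma\eta/\delta},\ \sqrt{d(\delta+\gamma)}\Big\},$$
to within a factor $O(\log^2(1/\delta))$.

So the costs do not always add. For every large $d$ we exhibit a class and two drift rates such that either drift alone allows a mistake rate of $O(d^{-2}\sqrt{\log d})$, while the two together force $\Omega(d^{-3/2})$. The ratio is nearly $\sqrt d$, which we show is the largest possible apart from powers of $\log(1/\delta)$. The effect arises because the distribution decides which changes of target count as small. Under a fixed distribution, the target in our class has few routes that matter. A slight drift of the distribution can keep opening new ones.

Our upper bounds concern cumulative loss. The strategies use the drift rates and are not computationally efficient. We do not determine the worst case when $\eta$ is below the range above.

Concept drift under a fixed distribution was analyzed by Helmbold and Long [9], and distribution drift by Bartlett [2]. Later work has treated other measures of drift [14], unknown drift rates [8, 13], and efficient tracking of halfspaces [8, 12]. For a fixed target and a distribution that shifts abruptly, Aberlé, Quinn and Saday [1] characterize the number of mistakes class by class, up to a logarithmic factor.

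The work closest to our capacity is that of Bartlett, Ben-David and Kulkarni [3], who bound the error through the complexity of the set of allowed concept sequences. Pairing a covering upper bound with a packing lower bound follows Benedek and Itai [5], and balancing entropy against accuracy is a standard method in statistics [16]. Dudley *et al.* [7] showed that small covers under each distribution need not suffice when the distribution is unknown; our construction has a similar spirit. The idea of setting aside *volatile* points is from [4].

Section 2 describes the model and defines the capacity. Section 3 presents the walk tracking strategy, and Section 4 derives the upper bounds. Section 5 contains lower bounds for each kind of drift and for both together. Section 6 puts the bounds side by side.

## 2 Definitions and Notation

We use the model of [4]. The class $F$ consists of functions from a domain $X$ to $\{0,1\}$, which we also view as subsets of $X$. Symmetric difference is written $\oplus$, and $[n]=\{1,\dots,n\}$. We assume that all sets and choices below are measurable, as they are when $X$ is countable. Let $d_{TV}(P,P')=2\sup_E|P(E)-P'(E)|$.

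Distributions $P_1,\dots,P_T$ and targets $f_1,\dots,f_T\in F$ have *drift at most* $(\delta,\gamma)$ if
$$P_t(f_t\ne f_{t+1})\le\delta\quad\text{and}\quad d_{TV}(P_t,P_{t+1})\le\gamma\qquad\text{for all }t<T.$$
Both sequences are fixed before the first trial. Notice that $\delta=0$ still allows the target to change on a set of probability zero.

The points $x_t$ are drawn independently from the $P_t$. A prediction strategy, which may be randomized, predicts $f_t(x_t)$ from $x_t$ and the earlier labeled examples. Define
$$\epsilon_F(\delta,\gamma)=\limsup_{T\to\infty}\ \frac1T\ \inf\ \sup\ E(\text{number of mistakes in }T\text{ trials}),$$
where the infimum is over strategies and the supremum is over sequences with drift at most $(\delta,\gamma)$. In a lower bound we may choose the sequences at random, since some fixed choice does at least as well as the average.

A *$\delta$-walk* of length $k$ under a distribution $P$ is a sequence $\mathbf g=(g_0,\dots,g_k)$ from $F$ with $P(g_{i-1}\ne g_i)\le\delta$ for each $i$. The distance between two sequences of functions is
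$$\mathrm{dist}_P(\mathbf g,\mathbf g')=\frac1k\sum_{i=1}^kP(g_i\ne g_i').$$
For $\rho>0$, a *$(\delta,\rho)$-code* consists of a distribution $P$, a length $k\ge1$, and a finite set of at least $e^{\rho k}$ $\delta$-walks of length $k$ under $P$. The walks must share their first function $g_0$, and any two must be at distance more than $\rho$. The *drift capacity* of $F$ is
$$\kappa=\kappa_F(\delta)=\sup\{\rho:F\text{ has a }(\delta,\rho)\text{-code}\}.$$

Unless we say otherwise, $F$ has VC-dimension $2\le d<\infty$, and $0<\delta\le1/8$. We write $\lambda=\ln(1/\delta)$. The letter $C$ denotes an absolute constant whose value may change from one use to the next.

**Lemma 1:** *The capacity satisfies $\kappa\ge\min\{d\delta,1\}/32$. In particular, $\kappa\ge\delta/16$.*

The proof is in the Appendix. Besides Chernoff bounds, we use three standard facts.

* *Weighted Majority* [10]. Suppose finitely many experts have initial weights of total $W$, and an expert of weight $w$ makes $m$ mistakes. Then the Weighted Majority algorithm makes at most $4(m+\ln(W/w))$ mistakes.

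* *The VC bounds* [15]. A family of sets of VC-dimension $d$ labels $n$ points in at most $(n+1)^d$ ways. Given $n\ge2$ independent draws from one distribution, with probability at least $1-n^{-2}$ every set in the family has probability at most twice its empirical frequency plus $Cd(\ln n)/n$.

* *Fano's inequality* [6]. If $w$ is uniform on $M\ge2$ values and can be guessed from $Z$ with probability at least $7/8$, then the mutual information satisfies $I(w;Z)\ge\frac78\ln M-0.38\ge\frac14\ln M$.

## 3 The Walk Tracking Strategy

If the distribution were fixed and known, we could cover the set of $\delta$-walks and combine the members of the cover by Weighted Majority. A drifting distribution may change long before it can be estimated to accuracy $\delta$, so the learner cannot tell which walks are slow.

We therefore build an artificial distribution on recent examples, giving each of them so little weight that the true targets form a $\delta$-walk. The capacity is a supremum over all distributions, so it also bounds the covers for this one. The strategy must guess which examples to leave out, and must guess a point of constant label on which to put the unused weight.

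### 3.1 Stable and volatile examples

Divide the trials into blocks of length $n$. Fix a block other than the first. Number its trials $1,\dots,n$ and those of the preceding block $-n+1,\dots,0$. Let $z_1,\dots,z_n$ be the points drawn in the preceding block.

**Lemma 2:** *There is a measure $\mu$ with $\mu(X)\ge1-n\gamma$ such that $\mu\le P_t$ for every trial $t$ in these two blocks.*

The proof is in the Appendix. It follows that, for trials in these blocks and any set $E$,
$$\mu(f_t\ne f_{t+1})\le\delta\qquad\text{and}\qquad P_t(E)\le\mu(E)+n\gamma.\tag{3}$$

For the analysis only, mark each $z_i$ *stable* with probability $(d\mu/dP)(z_i)$, independently, where $P$ is the distribution it was drawn from. Call the other examples *volatile*. If we replace each volatile example by a new point $\perp$, we obtain $n$ independent draws from the distribution that equals $\mu$ on $X$ and has its remaining mass at $\perp$. The expected number of volatile examples is at most $n^2\gamma$.

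**Lemma 3:** *Suppose $2\le n\le1/(4\delta)$ and $n\gamma\le1/4$, and let $r=\lceil\log_2n\rceil$. With probability at least $1-3/n$, all of the following hold.*

1. *For each $0\le t<n$, the functions $f_t$ and $f_{t+1}$ disagree on at most $r$ stable examples.*
2. *Some $z_j$ has the same label under all of $f_0,\dots,f_n$.*
3. *For each $t\in[n]$ and $g\in F$,*
$$\mu(g\ne f_t)\le\frac2n\big|\{i:z_i\text{ is stable and }g(z_i)\ne f_t(z_i)\}\big|+\frac{Cd\ln n}n.$$

**Proof** By (3), the first statement fails for a given $t$ with probability at most $\binom nr\delta^r\le4^{-r}\le n^{-2}$. Each example is stable and keeps its label with probability at least $1-n\gamma-n\delta\ge1/2$, so the second fails with probability at most $2^{-n}\le1/n$. For a given $t$, the sets $g\oplus f_t$ form a family of VC-dimension $d$, so the third fails with probability at most $n^{-2}$. Sum these probabilities. □

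### 3.2 The strategy and its mistakes in a block

The *walk tracking strategy* predicts arbitrarily in the first block. At the start of each later block it chooses one representative in $F$ for each labeling that $F$ gives to $z_1,\dots,z_n$. A *guess* is a triple $(V,j,g)$, where $V\subseteq[n]$, $j\in[n]$, and $g$ is a representative.

For each guess, let $\hat P_{V,j}$ place mass $\delta/r$ on $z_i$ for every $i\notin V$, and all remaining mass on $z_j$. Masses add when points coincide. Among the $\delta$-walks of length $n$ under $\hat P_{V,j}$ that start at $g$, choose a maximal family with pairwise distances more than $2\kappa$. This family has fewer than $e^{2\kappa n}$ members, since $F$ has no $(\delta,2\kappa)$-code. By maximality, every such walk is within distance $2\kappa$ of a member.

Each member $(g_0,\dots,g_n)$ becomes an expert that predicts $g_t(x_t)$ on trial $t$ and has initial weight $n^{-|V|}$. The strategy runs Weighted Majority on the experts from all guesses until the block ends. Their total weight is
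$$W\le(1+1/n)^n\,n\,(n+1)^d\,e^{2\kappa n}.\tag{4}$$

**Theorem 4:** *Suppose the drift is at most $(\delta,\gamma)$, that $2\le n\le1/(4\delta)$, and that $n\gamma\le1/4$. In each block after the first, the expected number of mistakes of the walk tracking strategy is at most*
$$C\big(n^2\gamma+\kappa/\delta+d\big)\ln n.$$

**Proof** Failure of the event in Lemma 3 contributes at most 3 expected mistakes. Condition on any preceding block and marks for which the event holds. Let $V$ index the volatile examples, let $z_j$ have constant label, and let $g$ be the representative that agrees with $f_0$ on $z_1,\dots,z_n$.

The sequence $(g,f_1,\dots,f_n)$ is a $\delta$-walk under $\hat P_{V,j}$. Indeed, no step changes the label of $z_j$, and each step changes at most $r$ of the examples that were given mass $\delta/r$. So some expert $(g_0,\dots,g_n)$ for this guess satisfies
$$\sum_{t=1}^n\hat P_{V,j}(g_t\ne f_t)\le2\kappa n.$$
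Summed over $t$, the number of stable examples on which $g_t$ and $f_t$ disagree is therefore at most $2\kappa nr/\delta$. By (3) and the third part of Lemma 3,
$$\sum_{t=1}^nP_t(g_t\ne f_t)\le n^2\gamma+\frac{4\kappa r}\delta+Cd\ln n.$$
The points of the current block are independent of the conditioning, so the left side is this expert's expected number of mistakes.

By (4), its weight $w$ satisfies
$$\ln(W/w)\le|V|\ln n+2\kappa n+Cd\ln n.$$
Now apply the Weighted Majority bound, and use $E|V|\le n^2\gamma$ and $2\kappa n\le\kappa/\delta$. □

## 4 Upper Bounds

We first choose the block length in Theorem 4.

**Theorem 5:** *For every class $F$ of VC-dimension $2\le d<\infty$, every $0<\delta\le1/8$ and every $\gamma\ge0$,*
$$\epsilon_F(\delta,\gamma)\le C\lambda\Big(\kappa+\sqrt{\gamma\kappa/\delta}\Big).$$

**Proof** Let $a=\sqrt{\gamma\kappa/\delta}$. We may assume that $a\le1/32$ and, by Lemma 1, that $d\delta\le1$, since otherwise the right side exceeds one for large $C$. Lemma 1 then gives $d\le32\kappa/\delta$. Set
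$$n=\Big\lfloor\min\Big\{\frac1{4\delta},\ \frac\kappa{a\delta}\Big\}\Big\rfloor,$$
where the second entry is infinite if $a=0$. Both entries are at least 2, and $n\gamma\le a\le1/4$. Theorem 4 gives
$$\epsilon_F(\delta,\gamma)\le C\lambda\Big(n\gamma+\frac\kappa{n\delta}\Big),$$
and $\kappa/(n\delta)\le2\max\{4\kappa,a\}$. □

The next bound shows that, at the price of a logarithm, $\delta$ can be replaced by $\kappa^2$ in (1). The reason is that a class of small capacity limits how far the target can travel.

**Theorem 6:** *Under the conditions of Theorem 5,*
$$\epsilon_F(\delta,\gamma)\le C\lambda\sqrt{d(\kappa^2+\gamma)}.$$

**Proof** Let $u=\kappa^2+\gamma$. We may assume $du\le2^{-12}$, so that $\kappa\le1/64$. Use blocks of length $n=\lceil\sqrt{d/u}\,\rceil$, with the notation of Section 3.1. We have $n\gamma\le1/4$ and $2\le n\le1/u\le256/\delta^2$.

Let $k=\lfloor1/(64\kappa)\rfloor$, and consider a stretch $f_i,\dots,f_j$ with $0\le i\le j\le n$ and $j-i\le k$. The points whose labels change in the stretch have $\mu$-measure at most $k\delta\le1/4$, so some point keeps its label. Adding mass $1-\mu(X)$ at that point turns $\mu$ into a distribution under which the stretch is a $\delta$-walk.

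Compare two walks of length $2k$. One stays at $f_i$, and the other follows the stretch and then stays at $f_j$. Their distance is at least $\mu(f_i\ne f_j)/2$. Since $e^{4\kappa k}\le2$, they would form a $(\delta,2\kappa)$-code if this distance exceeded $2\kappa$. Hence $\mu(f_i\ne f_j)\le4\kappa$. The triangle inequality now gives
$$\mu(f_0\ne f_t)\le4\kappa\lceil n/k\rceil\le4\kappa+512n\kappa^2\qquad\text{for }t\in[n].$$

In each block, run Weighted Majority with equal weights on the at most $(n+1)^d$ representatives. With probability at least $1-n^{-2}$, the representative $g$ of $f_0$ has $\mu(g\ne f_0)\le Cd(\ln n)/n$. By (3), the mistake rate is at most
$$C\big(n\gamma+\kappa+n\kappa^2+d(\ln n)/n\big)\le C\lambda\sqrt{du}.\qquad\square$$

## 5 Lower Bounds

The first two lower bounds hold for every class and use one kind of drift each. The third constructs classes in which the two kinds reinforce each other.

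### 5.1 Drifting functions

A strategy that seldom errs learns little from the labels. Yet its predictions identify which word of a code the target is following. These two facts conflict when the code is large.

**Theorem 7:** *For every class $F$ of VC-dimension $2\le d<\infty$ and every $0<\delta\le1/8$, we have $\epsilon_F(\delta,0)\ge\kappa/(192\lambda)$.*

**Proof** Take a $(\delta,\rho)$-code with distribution $P$ and length $k$. Keep the distribution equal to $P$, and divide time into phases of $2k$ trials. In each phase choose a word $\mathbf g$ uniformly and independently, and use the targets $g_1,\dots,g_k,g_{k-1},\dots,g_0$. The drift is at most $(\delta,0)$.

Fix a strategy and a phase. Let $a$ be the average mistake probability over the first $k$ trials of the phase. Let $Z$ consist of the strategy's random seed and all labeled examples up to the end of those trials.

The seed, the earlier phases and the unlabeled points are jointly independent of $\mathbf g$. Given the prediction on a trial, the label is determined by whether a mistake occurs. The chain rule and the concavity of the binary entropy therefore give
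$$I(\mathbf g;Z)\le ka\ln(e/a).$$

Let $h_i(x)$ be the prediction that the strategy would make if shown $x$ on the $i$th trial of the phase. The sequence $\mathbf h=(h_1,\dots,h_k)$ is a function of $Z$, and $E\,\mathrm{dist}_P(\mathbf h,\mathbf g)=a$. By Markov's inequality, the word nearest to $\mathbf h$ is $\mathbf g$ with probability at least $1-2a/\rho$.

Put $L=\ln(e/\rho)\ge1$ and suppose that $a<\rho/(32L)$. Fano's inequality gives $I(\mathbf g;Z)\ge\rho k/4$. But
$$a\ln(e/a)\le\frac\rho{32L}(L+\ln32+\ln L)<\frac\rho4,$$
a contradiction. So the mistake rate over the whole phase is at least $\rho/(64L)$. Let $\rho$ approach $\kappa$, and note that $\ln(e/\kappa)\le3\lambda$ by Lemma 1. □

With Theorem 5, this characterizes the cost of concept drift.

**Corollary 8:** *Under the conditions of Theorem 7,*
$$\frac{\kappa_F(\delta)}{C\ln(1/\delta)}\ \le\ \epsilon_F(\delta,0)\ \le\ C\,\kappa_F(\delta)\ln(1/\delta).$$

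### 5.2 Drifting distributions

The following bound comes from repeating the construction in Theorem 11 of [4]. Between repetitions we relabel points whose probability is zero.

**Theorem 9:** *For every class $F$ of VC-dimension $2\le d<\infty$ and every $\gamma>0$, we have $\epsilon_F(0,\gamma)\ge\min\{\sqrt{d\gamma},1\}/51$.*

**Proof** Let $m=d-1$, and let $\{u_0,\dots,u_m\}$ be shattered. Decrease $\gamma$ if necessary so that $m\gamma\le1$, and put $k=\lfloor\sqrt{m/\gamma}\rfloor$. Use phases of $2k$ trials. On the $i$th trial of a phase, give each of $u_1,\dots,u_m$ probability $\gamma\min\{i,2k-i\}/(2m)$, and give the rest to $u_0$, whose label is always 0.

The points $u_1,\dots,u_m$ have probability zero on the last trial of a phase. We can thus give them fresh random labels in every phase, with drift at most $(0,\gamma)$. The probabilities of any one of them sum over a phase to $\gamma k^2/(2m)\ge1/8$, so it appears with probability at least $1/9$. Its first appearance causes a mistake with probability $1/2$. The mistake rate is at least $m/(36k)\ge\sqrt{m\gamma}/36$. □

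### 5.3 Drifting functions and distributions

**Theorem 10:** *Let $0<\delta\le1/8$, and let $d$ and $s$ be integers with*
$$d\ge3\lambda\qquad\text{and}\qquad600d\le s\le\tfrac1{16}\sqrt{d/\delta}.$$
*There is a class $F$ of VC-dimension at most $d$, on a finite domain, such that*

1. $\epsilon_F(\delta,0)\le C\big(s\delta+\sqrt{\delta\lambda}\big)$, *and*
2. $\epsilon_F(\delta,\gamma)\ge\sqrt{d\delta}/11000$ *whenever* $\gamma\ge68\,d\delta/s$.

The class is a star with exponentially many legs. Set
$$N=\Big\lfloor\tfrac1{16}\sqrt{d/\delta}\Big\rfloor,\qquad M=2^{\lfloor d/2\rfloor}-1,\qquad H=(M+1)(N+1),\qquad\phi=\frac{24\ln H}s.$$
The hypotheses imply $d\delta\le9600^{-2}$, and hence $d\ge48$. They also give $s\le N$ and $N+1\le1/\delta\le2^{d/2}$. It follows that
$$H\le2^d,\qquad\phi\le\frac{17d}s\le\frac1{32},\qquad\frac{\sqrt{d\delta}}{17}\le N\delta\le\frac12,\qquad\ln M\ge\frac d4\ge40N^2\delta.\tag{5}$$

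The domain is $\{0\}\cup[N]$. For each $w\in[M]$ we will choose a *gate* $A_w\subseteq[N]$ and a *destination* $B_w\subseteq[N]$. *Leg* $w$ consists of the concepts
$$g_{w,j}=A_w\cup(B_w\cap[j]),\qquad j=0,\dots,N.$$
The class $F$ consists of all the legs and the empty set, which we call the *center*. It has at most $H$ members, so its VC-dimension is at most $d$.

Along a leg the target changes by at most one point at a time. To step from the center onto the leg, it must change the whole gate at once. The gates lie among the same points on which mistakes are made, so a distribution cannot make many gates light and still cause many mistakes. The next lemma is the precise form of this claim, and it also rules out shortcuts between many legs.

For $S\subseteq[N]$, let $G_S$ be the graph on $F$ that joins two concepts when they disagree on at most $12\ln H$ points of $S$.

**Lemma 11:** *The gates and destinations can be chosen so that*

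1. $|A_w|\le2\phi N$ *for all $w$,*
2. $|B_w\oplus B_{w'}|\ge N/4$ *for all $w\ne w'$, and*
3. *for every $S\subseteq[N]$ of size $s$, each connected component of $G_S$ has at most $(N+2)^2$ members.*

The proof is in the Appendix.

**Proof (of Theorem 10, part 1)** Fix a distribution $P$, and call a point of $[N]$ *light* if its probability is at most $\delta$. Only light points can change their labels. Let $R$ be their total probability.

Case 1: $R\le2s\delta$.

Predict the label last seen at the current point, or 0 if the point is new. This strategy makes at most $N+1$ mistakes on points that are not light, so its long-run rate is at most $2s\delta$.

Case 2: $R>2s\delta$.

Form a random set $S$ by including each light point $i$ independently with probability $2sP(i)/R$. This is at most $P(i)/\delta\le1$. The expected size of $S$ is $2s$, so $\Pr(|S|<s)\le e^{-s/4}<1/2$.

Suppose $P(g\ne g')\le\delta$. The count $Y=|S\cap(g\oplus g')|$ is a sum of independent indicators with mean at most 1. Thus $Ee^Y\le e^{e-1}<6$, and $\Pr(Y>12\ln H)\le6H^{-12}$. There are at most $H^2$ such pairs. So for some $S$ of size at least $s$, every such pair is joined in $G_S$. This remains true when we shrink $S$ to size exactly $s$.

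All the targets therefore lie in one component of $G_S$. By Lemma 11, this is a subclass $F'$ with at most $(N+2)^2$ members. Run Weighted Majority on $F'$, restarting every $k=\lceil\sqrt{\lambda/\delta}\,\rceil$ trials. The target at a restart makes at most $k^2\delta$ expected mistakes before the next one. The mistake rate is at most
$$4\Big(k\delta+\frac{2\ln(N+2)}k\Big)\le C\sqrt{\delta\lambda}.$$

The learner knows neither the case nor $F'$. However, there are only finitely many strategies to consider: the one from Case 1, and one for each subclass. Combining them by Weighted Majority multiplies the long-run rate by at most 4. □

**Proof (of Theorem 10, part 2)** The *base distribution* gives probability $\delta$ to each point of $[N]$ and the rest to the point 0. Divide time into phases of $5N$ trials. For each phase choose $w\in[M]$ uniformly and independently, and go through five stages of $N$ trials each. On the $j$th trial of a stage we do the following.

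1. The target is the center. Each point of $A_w$ has probability $\delta(1-j/N)$, and the mass removed is placed on 0.
2. The target is $g_{w,j}$.
3. The target is $g_{w,N}$.
4. The target is $g_{w,N-j}$.
5. The target is the center, and each point of $A_w$ has probability $\delta j/N$.

The points of $[N]-A_w$ have probability $\delta$ throughout. The gate has probability zero from the last trial of stage 1 to the end of stage 4. The phase ends at the base distribution.

The target leaves and rejoins the center when the gate has probability zero, so the concept drift is at most $\delta$. By Lemma 11 and (5), the distribution drift is at most $2|A_w|\delta/N\le4\phi\delta\le\gamma$.

Fix a phase, and condition on the earlier phases and the strategy's seed. Let $Z$ be the labeled examples of the first three stages. Let $\nu$ give probability $\delta/2$ to each labeled example in $[N]\times\{0,1\}$, and probability $1-N\delta$ to $(0,0)$. Given $w$, the examples are independent, and the law of each has Kullback-Leibler divergence from $\nu$ at most
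$$N\delta\ln2+\ln\frac1{1-N\delta}\le3N\delta.$$
Mutual information is at most the average divergence from any fixed law. Hence, by (5),
$$I(w;Z)\le9N^2\delta<\tfrac14\ln M.$$
By Fano's inequality, every guess of $w$ from $Z$ is wrong with probability more than $1/8$.

Consider a trial in stage 3, and let $h\subseteq[N]$ be the set of points on which the strategy would predict 1. This set is a function of $Z$. If $|h\oplus B_w|<N/8$, then $B_w$ is the unique destination nearest to $h$. So $|h\oplus B_w|\ge N/8$ with probability more than $1/8$.

At most $2\phi N\le N/16$ of these points lie in $A_w$. Outside $A_w$ the target agrees with $B_w$, and each point of $[N]$ has probability $\delta$. The mistake probability on this trial is thus at least $N\delta/128$. Stage 3 is a fifth of the phase, so
$$\epsilon_F(\delta,\gamma)\ge\frac{N\delta}{640}\ge\frac{\sqrt{d\delta}}{11000}.\qquad\square$$

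## 6 The Cost of Combining the Drifts

We can now say how hard a class can be under both drifts, given how hard it is under concept drift alone. Let $\Psi(d,\delta,\gamma,\eta)$ be the supremum of $\epsilon_F(\delta,\gamma)$ over all classes $F$ of VC-dimension at most $d$ with $\epsilon_F(\delta,0)\le\eta$.

**Theorem 12:** *Let $0<\delta\le1/8$. Every class $F$ of VC-dimension $2\le d<\infty$ satisfies (2). Furthermore, there is an absolute constant $C_*$ such that, if $d(\delta+\gamma)\le1$ and*
$$C_*\max\{d\delta,\sqrt{\delta\lambda}\}\le\eta\le\sqrt{d\delta},$$
*then $\Phi/C\le\Psi(d,\delta,\gamma,\eta)\le C\lambda^2\Phi$, where*
$$\Phi=\min\Big\{\eta+\sqrt{\gamma\eta/\delta},\ \sqrt{d(\delta+\gamma)}\Big\}.$$

**Proof** Theorem 7 gives $\kappa\le192\lambda\,\epsilon_F(\delta,0)$, and substituting this in Theorem 5 gives (2). The upper bound on $\Psi$ follows from (1) and (2). For classes of dimension at most one, (1) alone suffices, because $\eta\ge\sqrt\delta\ge\delta$.

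For the lower bound, let $\beta=\min\{\sqrt{\gamma\eta/\delta},\sqrt{d\delta}\}$. Since $\Phi\le\sqrt{d\gamma}+\eta+\beta$, it is enough to find a class for each of these three terms.

The class of all functions on $d$ points has $\epsilon_F(\delta,0)\le d\delta\le\eta$, by predicting the label last seen. Theorem 9 shows that $\Psi\ge\sqrt{d\gamma}/51$.

Next take $d'$ disjoint copies of the natural numbers, and the class of sets that meet each copy in an initial segment. Its VC-dimension is $d'$. For $d'\delta\le1$ and small $\delta$, it has $\epsilon_F(\delta,0)=\Theta(\sqrt{d'\delta})$, by (1) and Theorem 10 of [4]. Taking $d'$ to be the integer part of a small constant times $\eta^2/\delta$ gives $\Psi\ge\eta/C$.

Finally, let $C_0\ge1$ be the constant in part 1 of our Theorem 10, and let $C_1=272C_0$. We may assume that $\beta\ge16\sqrt{2C_1}\,\eta$, since otherwise the previous class suffices. Put
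$$d'=\Big\lfloor\frac{\beta^2}{C_1\delta}\Big\rfloor,\qquad s=\Big\lfloor\frac\eta{2C_0\delta}\Big\rfloor.$$
If $C_*$ is large enough, rounding loses at most a factor of two, and $3\lambda\le d'\le d$ and $s\ge600d$. Also $s\le\eta/\delta\le\frac1{16}\sqrt{d'/\delta}$. So Theorem 10 applies with $d'$ and $s$, and its class has $\epsilon_F(\delta,0)\le\eta/2+C_0\sqrt{\delta\lambda}\le\eta$. Moreover,
$$\gamma\ge\frac{\beta^2\delta}\eta\ge\frac{C_1d'\delta^2}\eta\ge\frac{C_1d'\delta}{4C_0s}=\frac{68\,d'\delta}s.$$
Hence $\Psi\ge\sqrt{d'\delta}/11000\ge\beta/C$. □

The same bounds show how far the two costs can be from adding.

**Corollary 13:** *For every class $F$ of VC-dimension $2\le d<\infty$, every $0<\delta\le1/8$ and every $\gamma>0$,*
$$\epsilon_F(\delta,\gamma)\le C\lambda^2\Big(\sqrt d\ \epsilon_F(\delta,0)+\epsilon_F(0,\gamma)\Big).$$
*Conversely, for $d\ge256$, $\delta=(9d)^{-4}$ and $\gamma=\delta/d$, there is a class $F$ of VC-dimension at most $d$ with*
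$$\epsilon_F(\delta,0)+\epsilon_F(0,\gamma)\le C\sqrt{\delta\ln d}\qquad\text{and}\qquad\epsilon_F(\delta,\gamma)\ge\sqrt{d\delta}/11000.$$

**Proof** The first statement follows from Theorems 6, 7 and 9, together with $\epsilon_F\le1$. For the second, apply Theorem 10 with $s=81d^2=\delta^{-1/2}$. Its hypotheses hold, and $68d\delta/s\le\gamma$. It gives the lower bound and $\epsilon_F(\delta,0)\le C\sqrt{\delta\ln d}$, while (1) gives $\epsilon_F(0,\gamma)\le C\sqrt\delta$. □

The first statement uses the convention that zero concept drift permits changes on sets of probability zero. The second holds whether or not these are permitted.

Theorem 5 also gives a condition under which the costs do add. If $\kappa=O(d\delta)$ and $d(\delta+\gamma)\le1$, then Lemma 1 and Theorems 5, 7 and 9 show that $\epsilon_F(\delta,\gamma)$ is within a factor $O(\lambda)$ of
$$d\delta+\sqrt{d\gamma}.$$

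For example, let $F$ be a $d$-dimensional space of functions over $GF(2)$, such as the parities. The steps $g_{i-1}\oplus g_i$ of a $\delta$-walk are spanned by at most $d$ of them. The walk therefore stays within $d\delta$ of its start, and $\kappa\le2d\delta$.

Monotone conjunctions of $d$ variables behave in the same way. A point that starts positive first becomes negative on a step that introduces a variable not used earlier in the walk, and there are at most $d$ such steps. Applying this to each initial part of the walk and to its reverse shows that the walk stays within $2d\delta$ of its start. So $\kappa\le4d\delta$.

## 7 Conclusions

For every class of finite VC-dimension at least two, the drift capacity determines the long-run cost of concept drift to within a logarithmic factor. When the distribution drifts as well, a third cost of order $\sqrt{\gamma\kappa/\delta}$ can appear. It can make a class that is nearly as easy to track as a single threshold as hard as any class of its dimension. The additivity found by Bartlett and Helmbold thus holds for the richest classes and for those of least capacity, but can fail in between.

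Several questions remain. Theorem 12 leaves open the worst case when $\eta$ is below about $\sqrt{\delta\log(1/\delta)}$, where Theorems 5 and 6 apply but need not be tight. We do not know the corresponding law for instantaneous loss, where an adversary can spend a long time preparing a single trial. Finally, the class in Theorem 10 is random, and it would be interesting to find the same effect in a familiar class.

## Appendix

### Proof of Lemma 1

**Proof** Let $m=\min\{d-1,\lfloor1/\delta\rfloor\}$, and let $\{u_0,\dots,u_m\}$ be shattered. Give probability $\delta$ to each of $u_1,\dots,u_m$ and the rest to $u_0$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. We can therefore choose greedily at least $e^{m/8}$ vectors with pairwise distances more than $m/4$.

For each vector, form a walk of length $2m$. It starts at a fixed function that is zero on the shattered set. On step $i\le m$ it sets the label of $u_i$ to the $i$th bit of the vector, leaving the rest of the shattered set unchanged. It then stays still.

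These are $\delta$-walks, with pairwise distances more than $m\delta/8$. For $\rho=m\delta/16$ we have $2m\rho\le m/8$, so they form a $(\delta,\rho)$-code. Finally, $m\delta\ge\min\{d\delta,1\}/2$. □

### Proof of Lemma 2

**Proof** Let $p_t$ be the density of $P_t$ with respect to the sum of the $2n$ distributions, and let $\mu$ have density $\min_tp_t$. Then
$$\min_tp_t\ \ge\ p_{-n+1}-\sum_{t=-n+1}^{n-1}(p_t-p_{t+1})^+.$$
Each of the $2n-1$ terms in the sum has integral at most $\gamma/2$. □

### Proof of Lemma 11

**Proof** Put each point of $[N]$ in $A_w$ with probability $\phi$ and in $B_w$ with probability $1/2$, making all choices independently. Since $N\ge s$, a Chernoff bound shows that the first property fails with probability at most $Me^{-\phi N/3}\le H^{-7}$. The second fails with probability at most $M^2e^{-N/16}$, which is less than $1/4$ because $M^2\le2^d$ and $N\ge600d$.

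For the third, fix $S$ of size $s$. Count the center as an extra leg with one member. Say that two legs are *linked* if a member of one and a member of the other disagree on at most $12\ln H=\phi s/2$ points of $S$.

The points of $[N]$ belong to $g_{w,j}$ independently, each with probability $\phi$ or $(1+\phi)/2$. For any fixed set $D$, they therefore belong to $g_{w,j}\oplus D$ independently, each with probability at least $\phi$. A Chernoff bound gives
$$\Pr\big(|S\cap(g_{w,j}\oplus D)|\le\phi s/2\big)\le e^{-\phi s/8}=H^{-3}.$$
So, conditional on all the other legs, leg $w\in[M]$ is linked to a specified one of them with probability at most $(N+1)^2H^{-3}$.

Suppose that a component of $G_S$ meets at least $s+3$ legs. Then we can list $s+3$ distinct legs so that each one after the first is linked to an earlier one. We can also arrange that the center, if it is listed, comes first. The list and the earlier neighbors can be chosen in at most $(M+1)^{1+2(s+2)}$ ways. Exposing the legs in the order of the list shows that some choice has all its links with probability at most
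$$(M+1)\Big((M+1)^2(N+1)^2H^{-3}\Big)^{s+2}\le H^{-(s+1)}.$$

There are at most $N^s\le H^s$ sets $S$. With probability at least $1-1/H$, then, every component of every $G_S$ meets at most $s+2$ legs. Such a component has at most $(s+2)(N+1)\le(N+2)^2$ members. The three failure probabilities sum to less than one. □

## References

[1] C. Aberlé, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

[2] P. L. Bartlett. Learning with a slowly changing distribution. In *Proc. 5th Annual Workshop on Computational Learning Theory*, pages 243–252, 1992.

[3] P. L. Bartlett, S. Ben-David, and S. R. Kulkarni. Learning changing concepts by exploiting the structure of change. *Machine Learning*, 41:153–174, 2000.

[4] P. L. Bartlett and D. P. Helmbold. Tracking a drifting concept in a changing environment. Technical Report UCSC-CRL-98-12, University of California, Santa Cruz, 1998.

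[5] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[7] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Information Theory*, 40:883–885, 1994.

[8] S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. In *Proc. 26th International Conference on Algorithmic Learning Theory*, 2015. arXiv:1505.05215.

[9] D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14:27–45, 1994.

[10] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[11] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37:337–354, 1999.

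[12] M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

[13] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.

[14] M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *Proc. 23rd International Conference on Algorithmic Learning Theory*, 2012. arXiv:1205.4343.

[15] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[16] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.
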